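# Optimal rates for tolerant testing of symmetric Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to compare two unknown symmetric Markov chains on $n$ states from one trajectory of each. Differences are measured by the spectral distance of Daskalakis, Dikkala and Gravin, who asked whether chains at distance at most $\varepsilon_1$ can be told apart from chains at distance at least $\varepsilon_2$. Known tests for this distance only handle exact equality with a given chain. Our main result is that, for chains with hitting time at most $H$, the optimal trajectory length is of order
$$H+\frac{n^2}{\log n}\cdot\frac{\varepsilon_1}{(\varepsilon_2-\varepsilon_1)^2}.$$
The upper and lower bounds match up to constant factors whenever $\varepsilon_2$ is below a universal constant and $\varepsilon_1/\varepsilon_2\ge n^{\kappa-1/2}$ for a fixed $\kappa>0$. We also determine the optimal length for estimating the distance, and show that without symmetry the problem requires exponentially long trajectories.

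## 1. Introduction

We consider the task of deciding how different two Markov chains are when each can only be watched along a single trajectory, with no restarts and no control over the initial state. A finite-sample theory for such questions was started by Daskalakis, Dikkala and Gravin (2018), who proposed a distance $D(P,Q)$ that captures the rate at which trajectories become distinguishable. They showed that $\widetilde O(H+n/\varepsilon)$ steps suffice, and $\Omega(n/\varepsilon)$ are necessary, to test whether an unknown symmetric chain equals a known one with hitting time $H$ or is $\varepsilon$-far from it. Cherapanamjeri and Bartlett (2019) removed the hitting time with a bound of $\widetilde O(n/\varepsilon^4)$. Their result was extended to certain reversible chains by Fried and Wolfer (2022) and Wolfer and Watanabe (2023). All of these guarantees concern exact equality. The *tolerant* problem, where both chains are unknown and one must separate $D\le\varepsilon_1$ from $D\ge\varepsilon_2$, is among the open questions of Daskalakis, Dikkala and Gravin (2018).

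For independent samples, the cost of tolerance is well studied. On a domain of size $k$, constant thresholds require order $k/\log k$ samples (Valiant and Valiant, 2011; Daskalakis, Kamath and Wright, 2018), and so does estimating the Hellinger distance (Han et al., 2020). For total variation, Canonne et al. (2022) found the dependence on both thresholds up to a logarithmic factor. These results do not transfer directly, because $D$ is an eigenvalue rather than a sum over coordinates, and because a trajectory visits the states unevenly. To our knowledge, the only available approach is to learn every row of both transition matrices (Wolfer and Kontorovich, 2021; Chan et al., 2021). This takes order $n^2$ steps however small $\varepsilon_1$ is, and it also requires covering the state space, which may take order $H\log n$ steps.

In this paper, we answer the open question with a test that improves on both terms, and we prove matching lower bounds. Our approach rests on writing $\sqrt D$ as the smallest singular value of a matrix in which each column depends only on the transitions out of one state. We replace the square roots in this matrix by a smooth function that has an unbiased estimator, an idea that goes back to Lepski et al. (1999). We then show that the singular value is stable under the smoothing, under the sampling noise, and under the removal of poorly visited states.

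Section 2 collects the facts we need about the distance, and Section 3 defines the testing problem. Section 4 gives the algorithm and the main results, Section 5 contains the analysis, and Section 6 discusses what remains open.

**Notation.** The state space $\mathcal X$ has $n$ elements. Sums over $x,y$ run through all ordered pairs of states unless stated otherwise. We write $e_x$ for a standard basis vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\rho$ for the spectral radius. The letters $c,C$ denote positive universal constants that may change between occurrences. We fix $\kappa\in(0,1/2)$ and assume that $n$ exceeds a threshold depending only on $\kappa$. All $o(\cdot)$ terms are uniform in the other parameters.

## 2. Background on the distance between Markov chains

We describe the distance in two ways. The first is convenient for lower bounds, and the second is the basis of our algorithm.

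### 2.1 The spectral definition

For transition matrices $P$ and $Q$, let
$$A_{xy}=\sqrt{P_{xy}Q_{xy}},\qquad D=D(P,Q)=1-\rho(A).$$
The Hellinger affinity between $t$-step trajectories started at $x$ is $e_x^\top A^t\mathbf 1$ (Kazakos, 1978), so $D$ governs its slowest rate of decay. Let $h_x=1-\sum_yA_{xy}$. The spectral radius of a nonnegative matrix lies between its extreme row sums, so
$$\min_x h_x\le D\le\max_x h_x. \tag{1}$$

The *hitting time* of $P$ is the largest expected time needed to reach one state from another. For a symmetric irreducible $P$, the effective resistance is $R_{xy}=(e_x-e_y)^\top(I-P)^+(e_x-e_y)$. We use three standard facts (Levin and Peres, 2017):

- Every mean return time equals $n$.
- Started from $x$, the chain reaches $y\ne x$ before returning to $x$ with probability $1/R_{xy}$.
- The expected commute time between $x$ and $y$ is $nR_{xy}$.

In particular, if $I-P\succeq wI$ on $\mathbf 1^\perp$, then the hitting time is at most $2n/w$.

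### 2.2 The least-squares view

For symmetric matrices $a,b$ and $f\in\mathbb R^{\mathcal X}$, define
$$\begin{aligned}\mathcal E_{a,b}(f)&=\frac12\sum_{x,y}(a_{xy}f_x-b_{xy}f_y)^2\\&=\frac18\sum_{x,y}\Big[(a_{xy}-b_{xy})^2(f_x+f_y)^2+(a_{xy}+b_{xy})^2(f_x-f_y)^2\Big].\end{aligned}\tag{2}$$
For the second equality, square the identity $2(af_x-bf_y)=(a-b)(f_x+f_y)+(a+b)(f_x-f_y)$ and note that the cross term is antisymmetric in $(x,y)$.

Now let $P,Q$ be symmetric, let $m\ge1$ be an integer, and put
$$u_{xy}=\sqrt{mP_{xy}},\qquad v_{xy}=\sqrt{mQ_{xy}},\qquad \mathcal E=\mathcal E_{u,v}.$$
Expanding the square gives $\mathcal E(f)=m\,f^\top(I-A)f$. Since $\rho(A)$ is the largest eigenvalue of $A$,
$$mD=\min_{\|f\|=1}\mathcal E(f), \tag{3}$$
and the minimum is attained at a nonnegative Perron eigenvector.

## 3. Tolerant testing of Markov chains

Given thresholds $0\le\varepsilon_1<\varepsilon_2\le1$ and a length $T$, the testing problem proceeds as follows:

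1. The environment chooses two chains $P,Q$ and two arbitrary initial states.
2. The learner observes independent trajectories $X_0,\dots,X_T$ of $P$ and $Y_0,\dots,Y_T$ of $Q$.
3. The learner answers *close* or *far*.

A test *succeeds* if, with probability at least $2/3$, it answers *close* when $D\le\varepsilon_1$ and *far* when $D\ge\varepsilon_2$. We write
$$\gamma=\varepsilon_2-\varepsilon_1,\qquad\eta=\min\{\varepsilon_1,\gamma\}.$$

Our analysis first treats an *idealized sampling model* in which the trajectories are infinitely long. For each $x$, list the states that follow the successive visits of $X$ to $x$. For an irreducible chain, these lists are independent, and the list of $x$ is i.i.d. with law $P_{x\cdot}$ (Billingsley, 1961).

Cut two consecutive segments from the start of each list, with independent $\mathrm{Poi}(m)$ lengths. Let $U_{xy}$ and $U'_{xy}$ count the occurrences of $y$ in the two segments of $x$. Define $V_{xy},V'_{xy}$ from $Y$ in the same way. These $4n^2$ counts are independent Poisson variables, with mean $u_{xy}^2$ for $U_{xy},U'_{xy}$ and mean $v_{xy}^2$ for $V_{xy},V'_{xy}$.

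In the actual problem, the learner sees these counts only for some states. We let $S$ be the set of states whose four segments are fully observed by time $T$.

## 4. Algorithm and main result

By (3), it is natural to estimate $u$ and $v$ and minimize the resulting quadratic form. The square root of a count is too biased for this purpose, so we estimate a smooth substitute. Let $\omega=\sqrt{(\kappa/20)\log n}\ge 1$, and define
$$\psi(t)=\frac3\pi\int_0^t\Big(\frac{\sin w}{w}\Big)^4dw,\qquad F(u)=\int_0^u\psi(\omega t)\,dt.$$
The function $\psi$ increases from $0$ to $1$ on $[0,\infty)$, so $F$ is a smoothed absolute value. It is even and entire, and hence has an expansion $F(u)=\sum_{j\ge1}F_ju^{2j}$. We set
$$\widehat F(k)=\sum_{j=1}^kF_j\frac{k!}{(k-j)!}.$$
Multiplying two independent estimates of each residual then gives the form
$$\widehat{\mathcal E}(f)=\frac12\sum_{x,y}\Big(\widehat F(U_{xy})f_x-\widehat F(V_{yx})f_y\Big)\Big(\widehat F(U'_{xy})f_x-\widehat F(V'_{yx})f_y\Big).$$
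If $f$ is supported on $S$, this expression involves only observed counts. Minimizing it over such unit vectors is a single eigenvalue computation.

> **Algorithm 1: Smoothed spectral test**
>
> **Input:** Two trajectories, thresholds $\varepsilon_1,\varepsilon_2$, an integer $m$.
>
> 1. Draw the segment lengths, and compute $S$ and the counts of its states.
> 2. Let $\widehat D=\frac1m\min\{\widehat{\mathcal E}(f):\|f\|=1,\ \operatorname{supp}f\subseteq S\}$, or $\widehat D=1$ if $S$ is empty.
> 3. Answer *close* if $\widehat D\le\varepsilon_1+\eta/4$, and *far* otherwise.

We make two assumptions about the chains.

**Assumption 1.** Both $P$ and $Q$ are symmetric.

**Assumption 2.** Both $P$ and $Q$ have hitting time at most $H<\infty$.

**Theorem 1.** *Consider chains satisfying Assumptions 1 and 2, and let $n^{\kappa-1/2}\varepsilon_2\le\varepsilon_1<\varepsilon_2$.*

*(i) Algorithm 1 with $m=\lceil Cn\varepsilon_1/(\gamma\omega)^2\rceil$ succeeds whenever $T\ge400(H+5nm)$. Thus it suffices to have*
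$$T=O\Big(H+\frac{n^2}{\kappa\log n}\cdot\frac{\varepsilon_1}{(\varepsilon_2-\varepsilon_1)^2}\Big).$$

*(ii) If $\varepsilon_2\le10^{-5}$ and $H\ge8n$, then every successful test, even one that knows $Q$, needs*
$$T\ge c\Big(H+\frac{n^2}{\log n}\cdot\frac{\varepsilon_1}{(\varepsilon_2-\varepsilon_1)^2}\Big).$$

So the hitting time, which can be avoided when testing exact equality, is necessary for tolerant testing. Knowing one of the chains saves at most a constant factor. For smaller $\varepsilon_1$, running the test with $n^{\kappa-1/2}\varepsilon_2$ in its place succeeds with $T=O(H+n^{3/2+\kappa}/\varepsilon_2)$.

The same statistic is also an optimal estimator.

**Theorem 2.** *Under Assumptions 1 and 2, with $H\ge8n$ and $\delta\le10^{-6}$, the optimal length for estimating $\sqrt D$ within $\pm\delta$ with probability $2/3$ is $\Theta\big(H+n^2/(\delta^2\log n)\big)$. The same holds for estimating $D$.*

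Finally, Assumption 1 cannot be replaced by uniformity of the stationary distributions.

**Proposition 3.** *For $\varepsilon\in(0,1)$, separating $D\le\varepsilon$ from $D=1$ for doubly stochastic chains with hitting time at most $Cn/\varepsilon^3$ requires $T\ge e^{\varepsilon n/2}/3$, even if $Q$ is known.*

## 5. Analysis

We prove the theorems through a sequence of lemmas, leaving the more technical proofs to Appendix A. The first lemma describes the smoothing. Throughout, $\sigma=3e^{4\omega^2}=3n^{\kappa/5}$.

**Lemma 4.** *(a) On $[0,\infty)$, the function $F$ is convex, nondecreasing and 1-Lipschitz. It satisfies $F(0)=0$,*
$$F(u)\ge c\min\{1,u^2\},\qquad u^2\le F(u)^2+CF(u)/\omega.$$
*(b) If $U\sim\mathrm{Poi}(u^2)$, then $\xi=\widehat F(U)-F(u)$ satisfies, for all $t\ge0$,*
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\sigma^2\min\{1,u^2\},\qquad\mathbb P[|\xi|\ge\sigma(1+t)]\le2e^{-t^2}.$$

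The next lemma will control both the sampling noise and the effect of the missing states.

**Lemma 5.** *Suppose that $\ell_{xy}\ge0$ and $\sum_{x,y\in W}\ell_{xy}\le L|W|$ for all $W\subseteq\mathcal X$. Then $\sum_{x,y}\ell_{xy}\min\{f_x^2,f_y^2\}\le L\|f\|^2$ for all $f$.*

*Proof.* Apply the hypothesis to $W=\{x:f_x^2>t\}$ and integrate over $t\ge0$. ∎

To verify the hypothesis, we will use the elementary implication
$$0\preceq N\preceq M\quad\Longrightarrow\quad\operatorname{tr}(M^+N)\le\operatorname{rank}N. \tag{4}$$

### 5.1 Error in the idealized sampling model

By independence and Lemma 4(b), the mean of $\widehat{\mathcal E}$ is $\overline{\mathcal E}=\mathcal E_{F(u),F(v)}$, where $F$ acts entrywise. Let $\overline D=\frac1m\min_{\|f\|=1}\overline{\mathcal E}(f)$. We first show that the smoothing bias is one-sided and vanishes with the distance. This is the source of the factor $\varepsilon_1$ in Theorem 1.

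**Lemma 6.** *With $\Delta=C\sqrt{n/m}/\omega$, we have $\overline D\le D\le\overline D+\Delta\sqrt{\overline D}$.*

*Proof.* We compare coefficients in the second line of (2). Lemma 4(a) gives
$$F(|u-v|)\le|F(u)-F(v)|\le|u-v|,\qquad 2F\Big(\frac{u+v}2\Big)\le F(u)+F(v)\le u+v.$$
Let $w$ be either $|u-v|$ or $u+v$, and let $\bar w$ be its smoothed counterpart. By the last inequality of Lemma 4(a),
$$\bar w^2\le w^2\le\bar w^2+C\bar w/\omega.$$
For a unit vector $f$, we have $\sum_{x,y}[(f_x+f_y)^2+(f_x-f_y)^2]=4n$. The Cauchy–Schwarz inequality therefore yields
$$\overline{\mathcal E}(f)\le\mathcal E(f)\le\overline{\mathcal E}(f)+\frac C\omega\sqrt{n\,\overline{\mathcal E}(f)}.$$
Use the left inequality at a minimizer of $\mathcal E$ and the right one at a minimizer of $\overline{\mathcal E}$. ∎

The next lemma bounds the noise uniformly over $f$. Uniformity matters because $S$ depends on the counts.

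**Lemma 7.** *Let $\beta=n^{\kappa/2}$ and fix $\tau\in(0,1]$. With probability at least $0.99$, all $f\in\mathbb R^{\mathcal X}$ satisfy*
$$\big|\widehat{\mathcal E}(f)-\overline{\mathcal E}(f)\big|\le\tau\,\overline{\mathcal E}(f)+\frac{\beta^2}\tau\|f\|^2.$$

The proof normalizes the error by the form on the right, as is done in spectral sparsification (Spielman and Srivastava, 2011), and bounds the resulting matrix variance with Lemma 5.

### 5.2 Error along finite trajectories

A trajectory of length comparable to $H$ may miss a constant fraction of the states. We now show that this barely changes the minimum in (3).

**Lemma 8.** *Let $m\ge\sqrt n$ and $T\ge400(H+5nm)$. With probability at least $0.95$, some unit vector $f$ supported on $S$ satisfies $\mathcal E(f)\le mD+C(1+\sqrt{mD})$.*

*Proof.* Let $\varphi\ge0$ be a unit vector with $A\varphi=(1-D)\varphi$. For any $\chi\in\mathbb R^{\mathcal X}$, the eigenvalue equation gives the standard ground-state identity
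$$\mathcal E(\varphi\chi)=mD\,\|\varphi\chi\|^2+\frac12\sum_{x,y}u_{xy}v_{xy}\varphi_x\varphi_y(\chi_x-\chi_y)^2, \tag{5}$$
where $\varphi\chi$ is the entrywise product.

Let $N_x$ count the visits of $X$ to $x$ before time $T$, and let $\chi^P_x$ be $N_x/m-4$ clipped to $[0,1]$. Define $\chi^Q$ from $Y$ in the same way, and put $\chi=\chi^P\chi^Q$. All segment lengths are at most $2m$ with probability at least $1-4ne^{-m/3}\ge0.99$. In that case $\chi$ is supported on $S$.

The expected time of the $5m$-th visit to $x$ is at most $H+5nm$ in either chain. By Markov's inequality, $\mathbb P[\chi_x<1]\le1/200$. Hence $\mathbb E[1-\|\varphi\chi\|^2]\le1/200$, and $\|\varphi\chi\|^2\ge1/2$ with probability at least $0.99$.

It remains to bound the last term of (5). Let $\delta_{xy}=\mathbb E(\chi^P_x-\chi^P_y)^2\le1$. We claim that
$$\delta_{xy}\le82R_{xy}/m. \tag{6}$$
Fix $x\ne y$. Let $s_j$ be $+1$ or $-1$ according to whether the $j$-th visit of the infinite trajectory to $\{x,y\}$ is to $x$ or to $y$. Put $G_k=\sum_{j\le k}s_j$. Then
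$$m|\chi^P_x-\chi^P_y|\le\big|\min\{N_x,5m\}-\min\{N_y,5m\}\big|\le\max_{k\le10m}|G_k|.$$
The second inequality is clear if $N_x+N_y\le10m$. Otherwise, both minima lie in $[5m-|G_{10m}|/2,\,5m]$.

The sequence $(s_j)$ is a Markov chain that changes sign with probability $p=1/R_{xy}$. Thus $\zeta_j=s_{j+1}-(1-2p)s_j$ are martingale differences with variance at most $4p$, and
$$2pG_k=s_1-s_{k+1}+\sum_{j\le k}\zeta_j.$$
Doob's inequality gives $\mathbb E\max_{k\le10m}G_k^2\le2R_{xy}^2+80mR_{xy}$. This proves (6) when $R_{xy}\le m$, and (6) is trivial otherwise.

For $W\subseteq\mathcal X$, the matrix $\frac12\sum_{x,y\in W}P_{xy}(e_x-e_y)(e_x-e_y)^\top$ is dominated by $I-P$ and has rank at most $|W|$. By (4), $\sum_{x,y\in W}P_{xy}R_{xy}\le2|W|$. Combining this with (6) and Lemma 5,
$$\sum_{x,y}u_{xy}^2\delta_{xy}\min\{\varphi_x^2,\varphi_y^2\}\le164.$$
The residuals $t_{xy}=u_{xy}\varphi_x-v_{xy}\varphi_y$ satisfy $\sum_{x,y} t_{xy}^2=2mD$. By symmetry, Cauchy–Schwarz and $\delta_{xy}\le1$,
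$$\begin{aligned}\sum_{x,y}u_{xy}v_{xy}\varphi_x\varphi_y\delta_{xy}&\le2\sum_{x,y:\,\varphi_x\le\varphi_y}\delta_{xy}\,u_{xy}\varphi_x\,(u_{xy}\varphi_x-t_{xy})\\&\le328+2\sqrt{328\,mD}.\end{aligned}$$
The same bound holds for $\chi^Q$, after exchanging the two chains. Also,
$$(\chi_x-\chi_y)^2\le2(\chi^P_x-\chi^P_y)^2+2(\chi^Q_x-\chi^Q_y)^2.$$
By Markov's inequality, the last term of (5) is at most $C(1+\sqrt{mD})$ with probability at least $0.99$. We conclude by taking $f=\varphi\chi/\|\varphi\chi\|$. ∎

We now combine Lemmas 7 and 8, using $\overline{\mathcal E}\le\mathcal E$ and $2C\sqrt{mD}\le\tau mD+C^2/\tau$. For any fixed $\tau\in(0,1]$, with probability at least $0.9$,
$$(1-\tau)\overline D-\frac{\beta^2}{\tau m}\le\widehat D\le(1+2\tau)D+\frac{C\beta^2}{\tau m}. \tag{7}$$

*Proof of Theorem 1(i).* The hypothesis gives $\gamma/\eta\le n^{1/2-\kappa}$. The choice of $m$ ensures $m\ge\sqrt n$ and $\Delta\le\gamma/(3\sqrt{\varepsilon_1})$. With $\tau=\eta/(20\varepsilon_1)$,
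$$\frac{\beta^2}{\tau m}\le C\eta\cdot\frac{\beta^2\omega^2(\gamma/\eta)^2}n\le C\eta\,\omega^2n^{-\kappa}=o(\eta).$$
If $D\le\varepsilon_1$, then (7) gives $\widehat D\le\varepsilon_1+\eta/10+o(\eta)$, and the answer is *close*.

If $D\ge\varepsilon_2$, then $\overline D>\varepsilon_1+\eta/2$. Indeed, Lemma 6 would otherwise give $D\le\varepsilon_1+\gamma/2+\Delta\sqrt{2\varepsilon_1}<\varepsilon_2$. Thus (7) gives $\widehat D\ge\varepsilon_1+2\eta/5-o(\eta)$, and the answer is *far*. ∎

### 5.3 Lower bounds

We use the method of moment-matching priors (Lepski et al., 1999; Valiant and Valiant, 2011; Wu and Yang, 2016), which Canonne et al. (2022) applied to tolerant testing with independent samples. Assume the conditions of Theorem 1(ii), and set
$$K=\lceil5\log_2n\rceil,\quad a=400\gamma\min\Big\{1,\frac\gamma{\varepsilon_1}\Big\},\quad b=\frac{4(400\gamma)^2}{\varepsilon_1},\quad\Lambda=4K^2b.$$
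Then $a\le0.004$, $a\le b/16$, $2a^2/b\le\varepsilon_1/2$ and $\Lambda=o(n)$.

**Lemma 9.** *There are distributions $\nu_0$ on $\{a\}\cup[b,\Lambda]$ and $\nu_1$ on $\{0,2a\}\cup[b,\Lambda]$ whose first $K$ moments agree, and such that $\mathbb E_{\nu_0}[\theta\,\mathbb 1\{\theta\ge b\}]\le2a^2/b$.*

To build chains from these priors, identify $\mathcal X$ with $\mathbb Z_n$. Call a pair of distinct states *special* if their cyclic distance is at most $\lfloor n/8\rfloor$. The special pairs form a regular graph of degree $d=2\lfloor n/8\rfloor$.

Given weights $\theta_{xy}=\theta_{yx}\ge0$ on the special pairs, let $\bar\theta_x$ be the average of the $d$ weights at $x$. Let $\alpha=1-\frac{n-1-d}{2n}\in[\frac12,1]$, and define
$$(P_\theta)_{xy}=\begin{cases}\theta_{xy}/d&\text{if }\{x,y\}\text{ is special},\\ \alpha-\bar\theta_x&\text{if }x=y,\\ 1/(2n)&\text{otherwise}.\end{cases}$$
This is a symmetric transition matrix whenever all $\bar\theta_x\le1/4$. For any other $\theta$, we let $P_\theta$ be the chain with all weights zero.

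The Laplacian of the special graph has norm at most $2d\le n/2$. The non-special pairs alone therefore give $I-P_\theta\succeq\frac{n-2d}{2n}I\succeq\frac14I$ on $\mathbf 1^\perp$. Hence every $P_\theta$ has hitting time at most $8n$.

**Lemma 10.** *(a) If the weights are independent and each has law $\nu_0$ or $\nu_1$, then $\max_x\bar\theta_x\le1/8$ with probability at least $1-n^{-4}$.*

*(b) There is a fixed chain $Q$ in this family such that, with probability $1-o(1)$, i.i.d. weights from $\nu_0$ give $D(P_\theta,Q)\le\varepsilon_1$, and i.i.d. weights from $\nu_1$ give $D(P_\theta,Q)\ge\varepsilon_2$.*

The likelihood of a trajectory does not factorize over the weights. We deal with this by changing one weight at a time and bounding the likelihood through a Perron eigenvalue.

**Lemma 11.** *If $T\le dn\log n/(16\Lambda)$, then the laws of $X_0,\dots,X_T$ under the two i.i.d. priors, from any fixed initial state, are $o(1)$ apart in total variation.*

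*Proof.* Change the law of the weights from $\nu_0$ to $\nu_1$, one pair at a time. Consider the step for $\{x,y\}$ and condition on the other weights. By Lemma 10(a), except with probability $n^{-4}$, all averages are at most $1/8$ when $\theta_{xy}$ is set to zero. On this event, for every $z=\theta_{xy}\in[0,\Lambda]$, the transition matrix is
$$P(z)=P(0)-\frac zd(e_x-e_y)(e_x-e_y)^\top.$$
The vector of all trajectory probabilities is therefore a polynomial $p(z)=\sum_jp_jz^j$.

For complex $z$ with $|z|=2\Lambda$, the moduli of the entries of $P(z)$ are bounded by the entries of
$$B=P(0)+\frac{2\Lambda}d(e_x+e_y)(e_x+e_y)^\top.$$
Hence $\|p(z)\|_1\le\sqrt n\,\rho(B)^T$. For a unit vector $f$ with component $f_\perp$ orthogonal to $\mathbf 1$, we have
$$f^\top P(0)f\le1-\tfrac14\|f_\perp\|^2,\qquad(f_x+f_y)^2\le\tfrac8n+4\|f_\perp\|^2.$$
Since $\Lambda=o(d)$, it follows that $\rho(B)\le1+16\Lambda/(dn)$. Thus $\|p(z)\|_1\le n^{3/2}$.

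Cauchy's formula now gives $\|p_j\|_1\le n^{3/2}(2\Lambda)^{-j}$. The priors are supported on $[0,\Lambda]$ and share their first $K$ moments. This step therefore changes the law by at most $n^{-4}+n^{3/2}2^{-K}\le2n^{-7/2}$. There are fewer than $n^2$ steps. ∎

A separate construction accounts for the hitting time.

**Lemma 12.** *If $2n/H\le\varepsilon_1$, then every successful test needs $T\ge H/12$, even if $Q$ is known.*

*Proof.* Put $w=2n/H$, and let $J_k$ be the $k\times k$ matrix with entries $1/k$. Consider
$$\begin{aligned}Q&=(1-w)(J_{n-2}\oplus J_2)+wJ_n,\\ P^{(0)}&=(1-w)(I_{n-2}\oplus J_2)+wJ_n,\\ P^{(1)}&=(1-w)I_n+wJ_n.\end{aligned}$$
All three chains are symmetric, with spectral gap at least $w$ and hence hitting time at most $H$.

The Rayleigh quotient of the indicator of the last two states gives $D(P^{(0)},Q)\le w\le\varepsilon_1$. For the other pair, (1) and $h_x\ge\frac12\big(\sqrt{P^{(1)}_{xx}}-\sqrt{Q_{xx}}\big)^2$ give
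$$D(P^{(1)},Q)\ge\tfrac12\big(\sqrt{1-w}-\sqrt{1/2}\big)^2\ge\varepsilon_2.$$
Start in one of the first $n-2$ states. The chains $P^{(0)}$ and $P^{(1)}$ agree until they enter the last two states, which happens with probability $2w/n=4/H$ per step. Their trajectory laws are thus within $4T/H$ in total variation, whereas a successful test requires at least $1/3$. ∎

*Proof of Theorem 1(ii).* Let $T_0=n^2\varepsilon_1/(\gamma^2\log n)$. Lemmas 10 and 11 give $T\ge cT_0$, which suffices if $H\le T_0$. If $H>T_0$, then $2n/H\le2\varepsilon_1n^{-2\kappa}\log n\le\varepsilon_1$, so Lemma 12 applies. ∎

*Proof of Theorem 2.* Take $\kappa=1/4$ and $m=\lceil Cn/(\delta\omega)^2\rceil$. Apply (7) with $\tau=\min\{1,\beta/\sqrt{mD}\}$, read as $1$ if $D=0$. Lemma 6 and $\beta/\sqrt m\le\Delta$ give
$$|\widehat D-D|\le C(\Delta\sqrt D+\Delta^2).$$
After clipping $\widehat D$ to $[0,1]$, both $|\sqrt{\widehat D}-\sqrt D|$ and $|\widehat D-D|$ are at most $C\Delta$. This is at most $\delta$ if the constant in $m$ is large enough.

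Conversely, either kind of estimator determines $D$ within $\pm2\delta$. It therefore gives a test for $\varepsilon_2=10^{-5}$ and $\varepsilon_1=\varepsilon_2-5\delta$, to which Theorem 1(ii) applies. ∎

## 6. Discussion

We have shown that the cost of tolerant testing for symmetric chains is the sum of a travel time and a statistical term, with no interaction between the two. The travel time is needed because two chains can be close on account of a small region that the trajectory has not yet found. Accordingly, the lower estimate in (7) holds for every $T$, so our test rejects far pairs reliably even if $H$ has been underestimated.

Our characterization leaves out the nearly intolerant regime $\varepsilon_1<n^{\kappa-1/2}\varepsilon_2$. There we have the upper bound $O(H+n^{3/2+\kappa}/\varepsilon_2)$, but we do not prove a matching lower bound. We have also made no attempt to optimize the constants, including the restriction $\varepsilon_2\le10^{-5}$ in the lower bound.

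Between Theorem 1 and Proposition 3 lies the class of reversible chains with different stationary distributions. The identity (3) does not apply to such pairs, and we do not know their optimal rate.

## Appendix A. Technical proofs

### A.1 The proof of Lemma 4

Since $\int_0^\infty(\sin w/w)^4dw=\pi/3$, the function $\psi$ increases from $0$ to $1$. This gives the convexity, monotonicity and Lipschitz property of $F$. Moreover, $\psi(t)\ge c\min\{t,1\}$ and $1-\psi(t)\le\min\{1,t^{-3}\}$. Integrating,
$$F(u)\ge cu\min\{1,\omega u\},\qquad 0\le u-F(u)\le\min\{u,2/\omega\}.$$
Thus $F(u)\ge c\min\{1,u^2\}$ and $u^2-F(u)^2\le2u\min\{u,2/\omega\}\le CF(u)/\omega$, which proves (a).

For (b), we first show that
$$|\widehat F(k)-\widehat F(l)|\le\sigma\,|\sqrt k-\sqrt l|, \tag{8}$$
using the contour method of analytic depoissonization (Jacquet and Szpankowski, 1998). Let $s(z)=\sum_jF_jz^j$, so that $s(u^2)=F(u)$ and $s'(u^2)=\psi(\omega u)/(2u)$. Multiplying power series and then differentiating gives
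$$\sum_{k\ge0}\widehat F(k)\frac{z^k}{k!}=e^zs(z),\qquad\sum_{k\ge0}\big(\widehat F(k+1)-\widehat F(k)\big)\frac{z^k}{k!}=e^zs'(z).$$
The first identity shows that $\mathbb E\xi=0$.

For complex $w$ we have $|\sin w/w|\le e^{|\operatorname{Im}w|}$. Integrating along the real axis and then vertically gives $|\psi(w)|\le e^{4|\operatorname{Im}w|}$. Let $k\ge1$ and $z=ke^{i\phi}$ with $|\phi|\le\pi$, and put $t=\sqrt k\,|\sin(\phi/2)|$. Then
$$|e^zs'(z)|\le\frac{e^{k-2t^2+4\omega t}}{2\sqrt k}\le\frac{e^{k+4\omega^2-t^2}}{2\sqrt k}\le\frac{e^{k+4\omega^2}}{2\sqrt k}\,e^{-k\phi^2/\pi^2}.$$
Cauchy's formula and $k!\le e\,k^{k+1/2}e^{-k}$ yield
$$|\widehat F(k+1)-\widehat F(k)|\le\frac{e\sqrt\pi}4\cdot\frac{e^{4\omega^2}}{\sqrt k}\le\sigma\big(\sqrt{k+1}-\sqrt k\big).$$
Also $\widehat F(1)-\widehat F(0)=3\omega/(2\pi)\le\sigma$. Summing the increments proves (8).

Next, $\mathbb E(\sqrt U-u)^2\le\mathbb E(U-u^2)^2/u^2=1$ for $u>0$, and $\operatorname{Var}\sqrt U\le\mathbb EU=u^2$. Applying (8) to $U$ and an independent copy gives
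$$\mathbb E\xi^2\le\sigma^2\operatorname{Var}\sqrt U\le\sigma^2\min\{1,u^2\},\qquad|\xi|\le\sigma\big(|\sqrt U-u|+1\big).$$
Finally, the Poisson rate function satisfies $k\log(k/u^2)-k+u^2\ge(\sqrt k-u)^2$. Chernoff's bound therefore gives $\mathbb P[|\sqrt U-u|\ge t]\le2e^{-t^2}$. ∎

### A.2 The proof of Lemma 7

We use the following form of Theorem I of Tropp (2016). If $Z_i$ are independent, centered $n\times n$ random matrices and $V=\max\{\|\sum_i\mathbb EZ_iZ_i^\top\|,\|\sum_i\mathbb EZ_i^\top Z_i\|\}$, then
$$\Big(\mathbb E\Big\|\sum_iZ_i\Big\|^2\Big)^{1/2}\le C\sqrt{V\log n}+C\log n\,\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}. \tag{9}$$

Let $\hat r_{xy}=\widehat F(U_{xy})e_x-\widehat F(V_{yx})e_y$, and let $\hat r'_{xy}$ be its copy built from the primed counts. Both have mean $r_{xy}=F(u_{xy})e_x-F(v_{xy})e_y$. Define
$$M=\frac\tau2\sum_{x,y}r_{xy}r_{xy}^\top+\frac{\beta^2}\tau I,\qquad Z_{xy}=M^{-1/2}\big(\hat r_{xy}\hat r_{xy}'^{\top}-r_{xy}r_{xy}^\top\big)M^{-1/2}.$$
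Then $f^\top Mf$ is the right-hand side in the lemma, so it suffices to show $\|\sum_{x,y} Z_{xy}\|\le2$. The matrices $Z_{xy}$ are independent and centered, and each has the same law as its transpose.

*The variance.* Put $w_{xy}=\min\{1,\max\{u_{xy}^2,v_{xy}^2\}\}$. By Lemma 4(b), the covariance of $\hat r_{xy}$ satisfies $\Gamma_{xy}\preceq\sigma^2w_{xy}(e_xe_x^\top+e_ye_y^\top)$. By Lemma 4(a) and (2),
$$\sum_{x,y}\big(\|r_{xy}\|^2+w_{xy}^2\big)(f_x-f_y)^2\le C\,\overline{\mathcal E}(f). \tag{10}$$
Dropping the indices, the independence of the two copies gives
$$M^{1/2}\,\mathbb E[ZZ^\top]\,M^{1/2}=\operatorname{tr}(M^{-1}\Gamma)\,rr^\top+\big(r^\top M^{-1}r+\operatorname{tr}(M^{-1}\Gamma)\big)\Gamma.$$
Define
$$\ell_{xy}=r_{xy}^\top M^{-1}r_{xy}+w_{xy}^2\big((M^{-1})_{xx}+(M^{-1})_{yy}\big).$$
Since $M^{-1}\preceq(\tau/\beta^2)I$, $w_{xy}\le1$ and $\sigma\ge1$, we get
$$\sum_{x,y}f^\top M^{1/2}\,\mathbb E[Z_{xy}Z_{xy}^\top]\,M^{1/2}f\le\frac{4\sigma^2\tau}{\beta^2}\overline{\mathcal E}(f)+\sigma^4\sum_{x,y}\ell_{xy}(f_x^2+f_y^2). \tag{11}$$

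We claim that $\sum_{x,y\in W}\ell_{xy}\le C|W|/\tau$ for every $W$. The matrix $\sum_{x,y\in W}r_{xy}r_{xy}^\top$ has rank at most $|W|$ and is dominated by $2M/\tau$. So (4) handles the first part of $\ell_{xy}$. For the second part, (10) shows that for all $x$ and $f$,
$$f_x^2\sum_yw_{xy}^2\le2\sum_yw_{xy}^2(f_x-f_y)^2+2\|f\|^2\le\frac C\tau f^\top Mf.$$
As $(M^{-1})_{xx}=\max_{f\ne0}f_x^2/(f^\top Mf)$, this gives $(M^{-1})_{xx}\sum_yw_{xy}^2\le C/\tau$. The claim follows because $w$ is symmetric.

Now use $f_x^2+f_y^2\le3\min\{f_x^2,f_y^2\}+2(f_x-f_y)^2$. Lemma 5 bounds the contribution of the first term. For the second, combine $\ell_{xy}\le(\tau/\beta^2)(\|r_{xy}\|^2+2w_{xy}^2)$ with (10). This gives
$$\sum_{x,y}\ell_{xy}(f_x^2+f_y^2)\le\frac C\tau\|f\|^2+\frac{C\tau}{\beta^2}\overline{\mathcal E}(f)=\frac C{\beta^2}f^\top Mf.$$
Together with (11), we obtain $V\le C\sigma^4/\beta^2$.

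*The largest summand.* Let $\Xi$ be the largest absolute error among the $4n^2$ values of $\widehat F$. Lemma 4(b) and a union bound give $\mathbb E\Xi^4\le C\sigma^4\log^2n$. We also have
$$\|M^{-1/2}r_{xy}\|\le\sqrt{2/\tau},\qquad\|M^{-1/2}(\hat r_{xy}-r_{xy})\|\le2\Xi\sqrt\tau/\beta,$$
and the same for $\hat r'_{xy}$. Hence $\|Z_{xy}\|\le6\Xi/\beta+4\Xi^2/\beta^2$.

The right-hand side of (9) is therefore at most $C\sigma^2\log^2n/\beta=Cn^{-\kappa/10}\log^2n=o(1)$. Markov's inequality completes the proof. ∎

### A.3 The proof of Lemma 9

Let $W$ be the rescaled Chebyshev polynomial of degree $K$ defined by $W(\Lambda\sin^2\phi)=\cos(2K\phi)$. Its roots are $\theta_j=\Lambda\sin^2\phi_j$, where $\phi_j=(2j-1)\pi/(4K)$ for $j=1,\dots,K$. They satisfy
$$\theta_j\ge(2j-1)^2b,\qquad\theta_j|W'(\theta_j)|=K\tan\phi_j\ge(2j-1)\pi/4.$$
Also $W(0)=1$, and $W(a),W(2a)\in(0,1]$.

The polynomial $\Pi(z)=z(z-a)(z-2a)W(z)$ has $K+3$ simple roots. Give each root $z$ the signed mass $a^2/\Pi'(z)$. By the divided-difference formula, this signed measure annihilates all polynomials of degree at most $K+1$.

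The masses at $0$ and $2a$ are positive, and the mass at $a$ is $-1/W(a)\le-1$. Since $a\le b/16$, we have $(\theta_j-a)(\theta_j-2a)\ge0.8\,\theta_j^2$, and so
$$\sum_j\theta_j\frac{a^2}{|\Pi'(\theta_j)|}\le\frac{5a^2}{\pi b}\sum_{j\ge1}\frac1{(2j-1)^3}\le\frac{2a^2}b.$$
The negative and positive parts have the same total mass, which is at least $1$. Normalizing them gives $\nu_0$ and $\nu_1$, respectively. ∎

### A.4 The proof of Lemma 10

By Lemma 9, the common mean $\bar a$ of the priors satisfies $a\le\bar a\le a+2a^2/b\le9a/8$. Their common second moment is at most $a^2+2\Lambda a^2/b\le9K^2a^2$. Under $\nu_0$ we have $\sqrt\theta\ge\sqrt a$, and under $\nu_1$ we have $\sqrt\theta\le\theta/\sqrt{2a}$. Therefore
$$\mathbb E_{\nu_0}\sqrt\theta-\mathbb E_{\nu_1}\sqrt\theta\ge\Big(1-\frac9{8\sqrt2}\Big)\sqrt a\ge\frac{\sqrt a}5. \tag{12}$$

Let $Q$ be the chain with all weights equal to some $q\in[a,1/4]$. Whenever all $\bar\theta_x\le1/4$, the pair $(P_\theta,Q)$ has
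$$h_x=\alpha-\frac1d\sum_{y:\,\{x,y\}\text{ special}}\sqrt{q\theta_{xy}}-\sqrt{(\alpha-q)(\alpha-\bar\theta_x)}. \tag{13}$$
Replacing the two averages by their means under $\nu_i$ gives the nominal value
$$h^{(i)}(q)=\frac12\mathbb E_{\nu_i}\big(\sqrt\theta-\sqrt q\big)^2+\frac12\big(\sqrt{\alpha-\bar a}-\sqrt{\alpha-q}\big)^2.$$

*The choice of $q$.* Using $(\sqrt s-\sqrt t)^2\le|s-t|$ and Jensen's inequality,
$$h^{(0)}(a)\le\bar a-a\le\frac{\varepsilon_1}2,\qquad\frac12\big(\sqrt q-\sqrt{\bar a}\big)^2\le h^{(0)}(q)\le\max\{\bar a,q\}\le2q.$$
In particular, $h^{(0)}(1/4)\ge\varepsilon_1$. By continuity, we can choose $q$ with $h^{(0)}(q)=\varepsilon_1-\eta/2$. The same inequalities then give $\varepsilon_1/4\le q\le4(a+\varepsilon_1)$.

Since also $q\ge a$, the definition of $a$ implies $10\gamma\le\sqrt{qa}\le C\gamma$. By (12),
$$h^{(1)}(q)\ge h^{(0)}(q)+2\gamma\ge\varepsilon_2+\eta/2.$$

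*Concentration.* Put $\lambda=\gamma/\eta\le n^{1/2-\kappa}$. Under either prior, both $\theta$ and $\sqrt{q\theta}$ have second moment at most $C(K\lambda\eta)^2$, and both are bounded by $CK^2\lambda^2\eta$. Apply Bernstein's inequality to the two averages in (13), with a union bound over $x$. With probability at least $1-n^{-4}$, all of them are within
$$C\eta\Big(K\lambda\sqrt{\frac{\log n}n}+\frac{K^2\lambda^2\log n}n\Big)=o(\eta)$$
of their means. This holds for any assignment of the two priors to the pairs, and it proves (a) because $\bar a<1/16$.

The expression (13) is 1-Lipschitz in each of the two averages. Under i.i.d. weights from $\nu_i$, we therefore have $h_x=h^{(i)}(q)+o(\eta)$ for all $x$ on this event. Part (b) follows from (1). ∎

### A.5 The proof of Proposition 3

Work on $\mathbb Z_n$ and put $\delta=\varepsilon/2$. Let $\Pi$ be the permutation matrix of $x\mapsto x+1$. Let $\Pi'$ agree with $\Pi$, except that it fixes $0$ and sends $n-1$ to $1$. Let $B_1$ and $B_2$ add a uniformly random element of $\{3,\dots,\lfloor n/2\rfloor\}$ and of $\{\lfloor n/2\rfloor+1,\dots,n-1\}$, respectively. Define the doubly stochastic matrices
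$$Q=(1-\delta)\Pi+\delta B_1,\qquad P^{(\theta)}=(1-\delta)\big(\theta\Pi+(1-\theta)\Pi'\big)+\delta B_2.$$

A sum of three uniform variables on an interval of $n/2+O(1)$ integers puts mass at least $c/n$ on every integer within $n/2$ of its mean. So all entries of $B_1^3$ and $B_2^3$ are at least $c/n$, and all of these chains have hitting time at most $Cn/\varepsilon^3$.

The only transitions shared by $P^{(\theta)}$ and $Q$ are $x\to x+1$. Thus $A$ is a weighted cycle with two weights $(1-\delta)\sqrt\theta$ and all others $1-\delta$, and
$$\rho(A)=(1-\delta)\,\theta^{1/n}.$$
For $\theta=0$ we get $D=1$. For $\theta=(1-\delta)^n$ we get $D=1-(1-\delta)^2\le\varepsilon$. Corresponding rows of these two chains differ by at most $(1-\delta)^n\le e^{-\varepsilon n/2}$ in total variation. Their trajectory laws therefore differ by at most $Te^{-\varepsilon n/2}$, which must be at least $1/3$ for a test to succeed. ∎
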